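# How Much Information Does a Ranking Loss Require? The Exact Cost of Lowering One AUROC Ceiling to Another

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing an observable can lower its Bayes-optimal AUROC, or ceiling. Anonymous (2026) bounds the drop on finite spaces by $\sqrt{2I/3}$, where $I$ is the outcome information discarded under a balanced prior. That bound ignores how high the ceilings are. We determine the least information that a compression must discard for every pair of ceilings and every class prior, allowing arbitrary observables and randomized compressions. The minimum is an explicit one-dimensional Legendre transform. It is attained by keeping a single bit, which records whether an episode has stopped when only one class can stop. In particular, if the compressed ceiling is $a$, the constant $2/3$ improves to $\frac23(1-a)(3-2a)$, and this is sharp at every $a<1$. The value of time direction gains the same factor, again sharply. We also find the least excess log loss of a forecast given its AUROC and its ceiling, and we extend the method to a class of $f$-divergences.

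## 1 Introduction

A runtime failure detector for a robot policy often reads a compression $Z$ of an observable $X$, such as a sequence of dictionary atoms or the episode length. Its AUROC is then limited by the ceiling $A^\star(Z)$ of that compression. Anonymous (2026, Theorem 2) proves, for finite $X$, deterministic $Z$ and a balanced outcome $Y$:

$$A^\star(X)-A^\star(Z)\le\sqrt{\tfrac23\,I_{\rm bal}(Y;X\mid Z)},\tag{1}$$

and shows that no smaller constant works for all such pairs.

However, the constant is approached only near chance, far from where useful detectors operate. Suppose that $Z$ has ceiling $0.95$ and discards $0.01$ nats. Then (1) allows a loss of $0.082$, although only $0.05$ is left to lose. How large can the loss really be? More generally, how much information must be discarded to lower a ceiling $b$ to a ceiling $a$?

This paper gives the exact answer for all $\frac12\le a\le b\le1$ and all priors, and identifies the extremal compression (Theorem 2). A sharp constant at each level follows (Corollary 3); in the example, the loss is below $0.0192$. The same function gives the least excess log loss of a deployed forecast (Theorem 5) and sharpens the bound on the value of time direction (Corollary 6). The method also covers the Kullback–Leibler and Hellinger divergences (Theorem 7), while its conclusion fails for the Brier score (Example 2).

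The difficulty is that $X$ can reorder episodes across different states of $Z$, so the loss is not a sum over states. We remove this interaction by sliding the vertices of the ROC curve of $Z$, at constant area, until they lie on the curve of $X$ (Proposition 4). Each remaining state poses a classical entropy maximization. A comparison between states then shows that a single, maximally unbalanced state beats every collection of states.

## 2 Related work

Three bodies of work bear on the problem.

**AUROC against information.** The closest result is (1), with its time-reversal consequence (Anonymous, 2026, Theorems 2 and 4). Khajavi & Kuh (2016, Theorem 6) find the least Kullback–Leibler divergence at a given AUROC, which is the Kullback–Leibler case of Theorem 7(ii) at $a=\frac12$. Xu & Tan (2026) find the sharp AUROC interval for given ordered bins under a budget on within-bin Brier information. In their problem the bin masses are known and the order across bins is fixed. Here only the two ceilings are given. Sason (2019) bounds the decrease of an $f$-divergence under a channel through $\chi^2$-divergences rather than ROC areas.

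**Regret bounds for ranking.** Kotłowski et al. (2011) and Agarwal (2014) bound ranking regret by a multiple of the square root of a surrogate regret. Agarwal also obtains better exponents under a low-noise assumption. Theorem 5 makes no such assumption and is exact for each pair of achieved and optimal AUROC.

**Geometric and variational tools.** Moving a vertex parallel to a chord is a classical device of convex geometry (Mahler, 1939; Rogers & Shephard, 1958). Likelihood-ratio quantizers are known to be extremal when the number of states is constrained (Tsitsiklis, 1993); Proposition 4 constrains the ceiling instead. The one-state problem of Lemma 8 is also known. It governs large deviations of the Wilcoxon statistic (Woodworth, 1970) and the limit shape of partitions in a rectangle (Beltoft et al., 2010; Melczer et al., 2018, who credit the shape to Petrov). Our contribution is the reduction of an arbitrary compression to one particular instance of that problem.

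## 3 Preliminaries

The outcome $Y\in\{0,1\}$ has prior $\pi_0,\pi_1>0$, and $\pi_+$ and $\pi_-$ denote the larger and smaller of the two. Logarithms are natural, and $h$ is the binary entropy.

**Observables and compressions.** An observable $X$ takes values in any measurable space and has law $P_y$ given $Y=y$. A compression $Z$ is the output of a Markov kernel applied to $X$. AUROC gives ties half credit, and $A^\star(X)$ is its supremum over scores. Throughout:

$$a:=A^\star(Z),\qquad b:=A^\star(X),\qquad \Delta:=b-a,\qquad r:=2(1-a),$$

$$I:=I_\pi(Y;X\mid Z)=H(Y\mid Z)-H(Y\mid X).$$

A state of $Z$ is *mixed* if both classes give it positive probability. An *experiment* $E$ is any pair of class laws, and $g(E):=2A^\star(E)-1$.

**Divergences.** For convex $f$ on $(0,\infty)$ with $f(1)=0$, extend $F(x,y):=xf(y/x)$ to $[0,\infty)^2$ by lower semicontinuity. Then $F$ is convex and positively homogeneous. Put $D_f(X):=\int F(p_0,p_1)$, where $p_y$ are the class densities. Mutual information $I_\pi(Y;X)$ is the case $f''(t)=\pi_0\pi_1/[t(\pi_0+\pi_1t)]$.

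**Binnings.** Let $\eta:=\Pr(Y=1\mid X)$. Let $T$ be the quantile rank of $-\eta$, with ties broken by independent randomization. Then $T$ is uniform on $[0,1]$ and $\eta$ is a nonincreasing function of $T$, so $T$ has the same ceiling and divergences as $X$. A *binning* of $X$ reports which of finitely many intervals contains $T$.

## 4 Main results

We state the results here and prove them in Appendices A–D.

### 4.1 Background: the ceiling as an area

Let $K(X)$ be the set of pairs (false-positive rate, true-positive rate) of randomized tests on $X$ that lie on or above the diagonal. The following facts come from the Neyman–Pearson lemma; see Clémençon et al. (2008) and Reid & Williamson (2011).

**Lemma 1 (ROC geometry; standard).** *The set $K(X)$ is compact and convex and contains $K(Z)$. It is bounded by the diagonal and the ROC curve $\Gamma(X):t\mapsto(P_0(T\le t),P_1(T\le t))$. With $\eta'$ an independent copy of $\eta$:*

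$$A^\star(X)=\tfrac12+\operatorname{area}K(X)=\tfrac12+\frac{\mathbb E|\eta-\eta'|}{4\pi_0\pi_1}.\tag{2}$$

The ROC curves of binnings are therefore exactly the polygonal paths from $(0,0)$ to $(1,1)$ inscribed in $\Gamma(X)$.

### 4.2 What a ranking loss requires

Put $\psi(z):=\ln(\sinh z/z)$, with $\psi(0)=0$, and define:

$$\Phi_\theta(u,v):=\int_0^v\big[\psi(\theta(u+s))-\psi(\theta s)\big]\,ds,\tag{3}$$

$$J_\pi(a,b):=\sup_{\theta\ge0}\Big\{2\pi_0\pi_1\theta\,(b-a)-\Phi_\theta\big(\pi_+,\,2\pi_-(1-a)\big)\Big\}.\tag{4}$$

The following family turns out to be extremal.

**Example 1 (Stopped logistic pair).** *Label the classes so that $\pi_1\le\pi_0$. Fix $a<1$ and $\theta>0$, and put $u=\pi_0$, $v=\pi_1r$ and $m=u+v$. With probability $1-m$ the episode stops: $X=\perp$ and $Y=1$. Otherwise $X$ is uniform on $[-m/2,m/2]$ and $\Pr(Y=1\mid X=s)=q_\theta(s)$, where:*

$$q_\theta(s):=\frac{1}{1+e^{-2\theta s-\kappa}},\qquad \kappa:=\ln\frac{\sinh\theta v}{\sinh\theta u}.\tag{5}$$

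*The compression is the stop bit $Z=\mathbf 1\{X=\perp\}$.*

**Theorem 2 (Exact information cost of a ranking loss).** *Fix a prior and $\frac12\le a\le b\le1$.*

*(i) Every observable with ceiling $b$ and every compression of it with ceiling $a$ satisfy:*

$$I_\pi(Y;X\mid Z)\ \ge\ J_\pi(a,b).\tag{6}$$

*(ii) Some pair with these ceilings attains equality. If $a<b<1$, Example 1 does so for a unique $\theta$. The infimum remains $J_\pi(a,b)$ if $X$ must be finite and $Z$ deterministic.*

*(iii) If $a<b<1$ and $Z$ has finite range, equality forces $\Gamma(X)$ and $\Gamma(Z)$ to be the curves of that example. When $\pi_0=\pi_1$, either class may be the one that stops.*

By (ii), no lower bound on the discarded information in terms of the two ceilings and the prior can improve on (6). Part (iii) has a concrete reading. Under the balanced prior, the stop bit is the early-termination signal of Anonymous (2026, Proposition 3), where only successes stop. Keeping that signal alone is thus the cheapest way to fall to a given ceiling.

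**Corollary 3 (Sharp constant at every level).** *Every compression satisfies:*

$$\Delta^2\le\frac r6\Big(\frac1{\pi_-}+\frac r{\pi_+}\Big)I.\tag{7}$$

*For each prior and each $a<1$, the coefficient is optimal, even on finite spaces. Under the balanced prior:*

$$\Delta\le\sqrt{\tfrac23(1-a)(3-2a)\,I},\qquad \Delta\le\sqrt{\tfrac43(1-b)\,I}+\tfrac43I.\tag{8}$$

The factor $(1-a)(3-2a)$ decreases from $1$ at chance to $0$ at $a=1$. The first bound in (8) therefore has a strictly smaller constant than (1) whenever $Z$ carries any evidence. The second is linear in $I$ once $1-b=O(I)$. At $b=1$ the balanced cost has a closed form:

$$J_{\rm bal}(a,1)=\tfrac12\big[(1+r)\ln(1+r)-r\ln r\big].$$

Hence the largest loss from a perfectly separating observable is $(1+o(1))\,I/\ln(1/I)$ as $I\to0$.

### 4.3 Why binnings are the worst case

The first step toward Theorem 2 holds for every divergence.

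**Proposition 4 (Reduction to binnings).** *Let $Z$ be a compression of $X$ with finite range, and let $f$ be convex. There is a binning $Z'$ of $X$ with:*

$$A^\star(Z')=A^\star(Z),\qquad D_f(Z')\ge D_f(Z).$$

*For mutual information, the inequality can be made strict unless $\Gamma(Z)$ is already inscribed in $\Gamma(X)$.*

Sliding a vertex parallel to the chord between its neighbors preserves area, and the divergence is convex along the motion. One of the two directions therefore ends with no less divergence. The motion stops when the vertex meets $\Gamma(X)$ or a neighboring corner flattens.

### 4.4 What a deployed forecast can lose

A fitted score also suffers from misspecification and estimation error, and it can misorder episodes that a compression would only tie. For a forecast $\hat p=\hat p(X)\in[0,1]$, define the excess log loss:

$$\mathcal E(\hat p):=\mathbb E\big[-Y\ln\hat p-(1-Y)\ln(1-\hat p)\big]-H(Y\mid X).$$

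**Theorem 5 (Exact cost of the total gap).** *Let $b\in[\frac12,1]$ and $c\in[1-b,b]$. Over all observables with ceiling $b$ and all forecasts with AUROC $c$:*

$$\inf\mathcal E(\hat p)=J_\pi\Big(\frac{b+c}2,\,b\Big).\tag{9}$$

Under the balanced prior, this gives $(b-c)^2\le\frac43(2-b-c)(3-b-c)\,\mathcal E(\hat p)$. The gap $b-c$ is the sum of all three terms in the decomposition of Anonymous (2026).

### 4.5 What direction adds to a given ceiling

Let $\mathsf R$ be an involution of a finite space, such as time reversal. Let $U:=\{X,\mathsf RX\}$ and $\Sigma_y:=D_{\rm KL}(P_y\,\|\,P_y\circ\mathsf R)$.

**Corollary 6 (Value of time direction at every level).** *With $a=A^\star(U)$ and $b=A^\star(X)$, every prior satisfies $\pi_1\Sigma_1+\pi_0\Sigma_0\ge4J_\pi(a,b)$. In particular:*

$$b-a\le\sqrt{(1-a)(3-2a)\,\frac{\Sigma_1+\Sigma_0}{12}},\tag{10}$$

*and the coefficient is optimal for each $a<1$.*

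Replacing $(1-a)(3-2a)$ by its maximum recovers the bound of Anonymous (2026, Theorem 4).

### 4.6 When one mixed state is extremal

Suppose that a state of $Z$ has class probabilities $(x,y)$ and that $X$ refines it by an experiment $E$. The divergence lost in that state is $D_{f_{x,y}}(E)$, where $f_{x,y}(t):=x[f(ty/x)-f(y/x)]$.

**Theorem 7 (Other divergences).** *Let $f$ be convex and $C^2$, with $tf''(t)$ nonincreasing and $t^2f''(t)$ nondecreasing. Fix $a<1$. Consider all pairs with $A^\star(Z)=a$ and $D_f(X)<\infty$, and put $\delta_f:=D_f(X)-D_f(Z)$.*

*(i) For every $\lambda\ge0$:*

$$\sup\,(\lambda\Delta-\delta_f)=\sup_{\substack{0<x,y\le1\\xy=r}}\ \sup_E\Big\{\tfrac12\lambda r\,g(E)-D_{f_{x,y}}(E)\Big\}.\tag{11}$$

*(ii) Let $f''(t)=t^{\gamma-2}$ with $\gamma\in[0,1]$, and put $C_\gamma(z):=\inf\{D_f(E):g(E)\ge z\}$. Among the pairs that also have $A^\star(X)=b$, where $a\le b<1$:*

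$$\inf\delta_f=r^{\max(\gamma,1-\gamma)}\;C_\gamma\Big(\frac{b-a}{1-a}\Big).\tag{12}$$

The right side of (11) is the value of a compression with one mixed state. The hypothesis is the condition of Reid & Williamson (2010) for the associated proper loss to be convex in the logit. For either Kullback–Leibler divergence ($\gamma=0,1$), the curve of Khajavi & Kuh (2016) reads $C_\gamma(z)=\sup_\theta\{\theta z-\psi(\theta)\}$, so (12) is explicit. Convexity of $f$ alone does not suffice.

**Example 2 (The Brier score prefers two mixed states).** *Take the balanced prior and the $f$-divergence $\operatorname{Var}\eta$. If $0<r<2^{1/3}-1$, then (11) fails for all small $\lambda>0$: a binary symmetric channel beats every compression with one mixed state.*

## 5 Discussion, limitations, and conclusion

The same amount of discarded information can cost much less AUROC at a high ceiling than near chance. Theorem 2 gives the exact dependence, and Theorem 5 carries it over to fitted forecasts. An information budget for a representation should therefore be read together with its ceiling. The first bound in (8) decreases in $a$, so it stays valid when $a$ is replaced by the population AUROC of any score on $Z$.

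**Limitations.** The results concern population quantities; we do not estimate $I$ and report no experiments. Uniqueness is proved only for compressions with finite range. Corollary 6 has the optimal coefficient, but we do not claim that its nonlinear form is attained. For general $f$, Theorem 7(i) determines the supporting lines of the trade-off, and hence only its convex envelope.

## Appendix A: Reduction to binnings

### A.1 Proof of Proposition 4

Call a path $w_0=(0,0),w_1,\dots,w_n=(1,1)$ *admissible* if its vertices lie in $K(X)$ and its edges $e_j=w_j-w_{j-1}$ are nonzero, nonnegative, and of strictly decreasing slope. Its *value* is $\sum_jF(e_j)$. By Lemma 1, $\Gamma(Z)$ is admissible, and its value is $D_f(Z)$. Call a vertex *free* if it is not on $\Gamma(X)$.

Let $w_j$ be free. Then $0<j<n$, and $w_j$ is strictly above the diagonal, so it is interior to $K(X)$. Put $d=e_j+e_{j+1}$ and move $w_j$ to $w_j+td$. The adjacent edges become $e_j+td$ and $e_{j+1}-td$, and for all $t$:

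$$\det(d,\,e_j+td)=\det(e_{j+1}-td,\,d)=\det(e_{j+1},e_j)>0.\tag{13}$$

Let $S$ be the set of $t$ satisfying:

- $w_j+td\in K(X)$;
- $\det(e_j+td,\,e_{j-1})\ge0$, if $j\ge2$;
- $\det(e_{j+2},\,e_{j+1}-td)\ge0$, if $j\le n-2$.

This is a compact interval with $0$ in its interior.

Fix $t\in S$. If $j\ge2$, then (13) and the second condition make $e_j+td$ a nonnegative combination of $d$ and $e_{j-1}$. If $j=1$, it is a point of $K(X)$. In both cases it is nonnegative, and the same argument applies to $e_{j+1}-td$. The slopes of the new path are nonincreasing, with a strict decrease at the moved vertex. That vertex therefore stays strictly above the diagonal. By (13), the area under the path is unchanged.

The function $t\mapsto F(e_j+td)+F(e_{j+1}-td)$ is convex, so at some endpoint of $S$ it is at least its value at $0$. Move to that endpoint. There, either the vertex lies on the boundary of $K(X)$, and hence on $\Gamma(X)$, or two consecutive edges are parallel. Merge any parallel edges, which preserves the value by homogeneity. The resulting path is admissible, and its number of edges plus its number of free vertices has decreased.

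After finitely many moves no vertex is free, so the path is the ROC curve of a binning $Z'$.

For mutual information, $F$ is finite, and $F(e+e')<F(e)+F(e')$ for nonparallel $e,e'$ by strict concavity of $h$. By (13), the vectors $e_j+td$ are pairwise nonparallel. The function above is then strictly convex, so the first move can be chosen to increase the value strictly. ∎

### A.2 Two facts used below

**The states of a binning.** Let $Z$ be a binning. For each mixed state $j$, let $x_j$ and $y_j$ be its probabilities under $P_0$ and $P_1$. Let $E_j$ be the pair of conditional laws of $T$ in that state, and put $g_j=g(E_j)$. Then:

$$2\Delta=\sum_jx_jy_jg_j,\qquad \sum_jx_jy_j\le r.\tag{14}$$

Indeed, $-T$ is an optimal score for $X$ and for every $E_j$, and the order of the bins is an optimal score for $Z$. The two scores agree on pairs in different bins. A success and a failure both fall in bin $j$ with probability $x_jy_j$, and the scores then earn $(1+g_j)/2$ and $1/2$ on average. This gives the identity. The ties alone cost $Z$ an amount $\frac12\sum_jx_jy_j\le1-a$, which gives the inequality.

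**Finite approximation.** For general $Z$, put $\eta_Z=\Pr(Y=1\mid Z)$ and $Z_n=\lfloor2^n\eta_Z\rfloor$. The posterior given $Z_n$ is within $2^{-n}$ of $\eta_Z$. Hence:

$$A^\star(Z_n)\uparrow A^\star(Z),\qquad D_f(Z_n)\to D_f(Z).\tag{15}$$

The first limit follows from Lemma 1. For the second, $D_f$ is the expectation of a lower semicontinuous function of the posterior that is bounded below. Fatou's lemma gives one inequality, and data processing gives the other.

## Appendix B: Proof of Theorem 2

We use standard properties of $\psi'(z)=\coth z-1/z$. It is strictly increasing, it satisfies $0<\psi'(z)<\min\{1,z/3\}$ for $z>0$, and $\psi'(z)=z/3+O(z^3)$. From (3):

$$\Phi_\theta(u,v)=\theta\int_0^u\!\!\int_0^v\psi'(\theta(s+t))\,dt\,ds.\tag{16}$$

### B.1 One state

Consider a mixed bin with joint masses $u=\pi_0x$ and $v=\pi_1y$, and put $m=u+v$. Write its posterior, sorted increasingly, as a function $q:[-m/2,m/2]\to[0,1]$ with $\int q=v$. The information $\iota$ lost in the bin and its index $g$ satisfy:

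$$\iota=m\,h(v/m)-\int h(q),\qquad uvg=\iint\operatorname{sgn}(s-t)\,q(s)(1-q(t))\,ds\,dt=2\int s\,q(s)\,ds.\tag{17}$$

The last equality holds because the term $q(s)q(t)$ integrates to zero by antisymmetry.

**Lemma 8 (One state; classical).** *For $\theta,u,v>0$, the function $q_\theta$ of (5) has integral $v$. Moreover $\theta uvg-\iota\le\Phi_\theta(u,v)$, with equality if and only if $q=q_\theta$ almost everywhere.*

*Proof.* Expanding the hyperbolic sines gives:

$$1+e^{\kappa\pm\theta m}=e^{\pm\theta v}\,\frac{\sinh\theta m}{\sinh\theta u}.\tag{18}$$

Therefore $\int q_\theta=\frac1{2\theta}\ln\frac{1+e^{\kappa+\theta m}}{1+e^{\kappa-\theta m}}=v$.

For real $z$ we have $zq+h(q)\le\ln(1+e^z)$, with equality exactly at $q=1/(1+e^{-z})$. Take $z=2\theta s+\kappa$ and integrate. By (17):

$$\theta uvg-\iota\le B(v):=\int_{-m/2}^{m/2}\ln(1+e^{2\theta s+\kappa})\,ds-\kappa v-m\,h(v/m),$$

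with equality exactly when $q=q_\theta$ almost everywhere.

Differentiate $B$ with $u$ fixed. The terms containing $d\kappa/dv$ cancel because $\int q_\theta=v$. By (18), the moving endpoints contribute $\ln(\sinh\theta m/\sinh\theta u)$. Thus:

$$B'(v)=\ln\frac{\sinh\theta m}{\sinh\theta u}-\kappa-\ln\frac mv=\psi(\theta m)-\psi(\theta v).$$

As $v\downarrow0$, both $e^\kappa$ and $\kappa v$ tend to zero, so $B(v)\to0$. Hence $B(v)=\Phi_\theta(u,v)$. ∎

### B.2 Comparing states

**Lemma 9 (The most unbalanced state wins).** *Fix $\theta>0$ and $r\in(0,1]$, and put $\varphi(u,v)=\Phi_\theta(u,v)/(uv)$. If $0<u,v\le\pi_+$ and $uv\le\pi_+\pi_-r$, then:*

$$0<\varphi(u,v)\le\varphi(\pi_+,\pi_-r),$$

*with equality on the right only if $\{u,v\}=\{\pi_+,\pi_-r\}$.*

*Proof.* By (16), $\varphi(u,v)=\theta\int_0^1\int_0^1\psi'(\theta(us+vt))\,dt\,ds$. So $\varphi$ is positive, symmetric, and strictly increasing in each argument. Assume $u\ge v$ and put $m=u+v$. Then:

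$$u\,\partial_u\Phi_\theta-v\,\partial_v\Phi_\theta=uv\left[\frac{\psi(\theta m)-\psi(\theta u)}{m-u}-\frac{\psi(\theta m)-\psi(\theta v)}{m-v}\right].$$

This is positive for $u>v$, because $\psi$ is strictly convex. Hence $\varphi(ku,v/k)$ is strictly increasing in $k\ge1$. It follows that:

$$\varphi(u,v)\le\varphi(\pi_+,uv/\pi_+)\le\varphi(\pi_+,\pi_-r),$$

and equality in both steps forces $(u,v)=(\pi_+,\pi_-r)$. ∎

### B.3 The three parts

**Part (i).** If $r=0$, then $J_\pi(a,b)=0$ and there is nothing to prove. Let $r>0$ and $\theta>0$, and suppose first that $Z$ is a binning. Put $u_j=\pi_0x_j$ and $v_j=\pi_1y_j$. States that are not mixed lose no information. By (14) and Lemmas 8 and 9:

$$\begin{aligned}2\pi_0\pi_1\theta\Delta-I&=\sum_j(\theta u_jv_jg_j-\iota_j)\le\sum_ju_jv_j\,\varphi(u_j,v_j)\\&\le\varphi(\pi_+,\pi_-r)\sum_ju_jv_j\le\Phi_\theta(\pi_+,\pi_-r).\end{aligned}\tag{19}$$

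Proposition 4 extends the outer inequality to every $Z$ with finite range, since passing to $Z'$ preserves $\Delta$ and $r$ and does not increase $I$. By (15) and continuity of $\Phi_\theta$, it holds for every $Z$. Taking the supremum over $\theta$ gives (6).

**Part (ii).** In Example 1, Lemma 8 shows that the prior is $\pi$. The stop bit has one mixed state, with $(x,y)=(1,r)$, so its ceiling is $1-r/2=a$. Write $b(\theta)$ for the ceiling of $X$ and $I(\theta)$ for the information lost. Every step of (19) is an equality at the parameter $\theta$. Together with (i), this shows that $I(\theta)=J_\pi(a,b(\theta))$ and that $\theta$ attains the supremum in (4).

Both functions of $\theta$ are continuous by (17). As $\theta\to0$, $q_\theta\to v/m$, so $b(\theta)\to a$. As $\theta\to\infty$, $q_\theta(s)\to\mathbf 1\{s>(u-v)/2\}$ almost everywhere, so $b(\theta)\to1$ and $I(\theta)\to m\,h(v/m)$.

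For $\theta\ne\theta'$, apply the strict inequality of Lemma 8 to $q_{\theta'}$ at $\theta$ and to $q_\theta$ at $\theta'$. Adding the two gives $(\theta-\theta')(b(\theta)-b(\theta'))>0$. Thus every $b\in(a,1)$ occurs exactly once.

If $b=a$, take $X=Z$ to be the stop bit. If $a<b=1$, take $X=(Z,Y)$, which loses $m\,h(v/m)$. This attains (6), because $J_\pi(a,1)\ge J_\pi(a,b(\theta))\to m\,h(v/m)$. Both pairs are finite.

Finally, let $b=b(\theta)$ and $\theta'>\theta$. In the pair with parameter $\theta'$, quantize $s$ finely enough that the ceiling still exceeds $b$. Then erase the quantized value with some probability, independently of everything else, while keeping $Z$. The ceiling is continuous in that probability and equals $a$ under full erasure, so it can be made exactly $b$. This finite pair has deterministic $Z$ and loses at most $I(\theta')$. Let $\theta'\downarrow\theta$.

**Part (iii).** Suppose that equality holds. The strict part of Proposition 4, together with (i), shows that $\Gamma(Z)$ is inscribed in $\Gamma(X)$. We may therefore take $Z$ to be a binning. Choose $\theta$ with $b(\theta)=b$. This $\theta$ attains (4), so every step of (19) is an equality.

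A mixed state exists because $\Delta>0$. By Lemma 9, each mixed state has $\{u_j,v_j\}=\{\pi_+,\pi_-r\}$, and by (14) there is only one. It contains the whole of a class with prior $\pi_+$, so all remaining states belong to the other class. Lemma 8 identifies the posterior inside it as $q_\theta$. ∎

## Appendix C: Consequences

### C.1 Proof of Corollary 3

Assume $r>0$, and put $u=\pi_+$, $v=\pi_-r$ and $m=u+v$. Since $\psi'(z)\le z/3$, (16) gives $\Phi_\theta(u,v)\le\theta^2uvm/6$. Optimizing over $\theta$ in (4):

$$I\ge J_\pi(a,b)\ge\frac{3(2\pi_0\pi_1\Delta)^2}{2uvm}=\frac{6\pi_0\pi_1\Delta^2}{r(\pi_++\pi_-r)},$$

which is (7).

In Example 1, $q_\theta(s)=v/m+2\theta uvs/m^2+O(\theta^2)$ as $\theta\to0$. By (17), $2\pi_0\pi_1\Delta\sim\theta uvm/3$. Equality in (19) then gives $I\sim\theta^2uvm/6$. So the ratio of the two sides of (7) tends to $1$, and Theorem 2(ii) transfers this to finite spaces.

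Setting $\pi_\pm=\frac12$ gives the first bound in (8). It implies $\Delta^2\le\frac43(1-b+\Delta)I$, and solving this quadratic inequality gives the second. ∎

### C.2 Proof of Theorem 5

The function $J_\pi$ is lower semicontinuous, being a supremum of continuous functions. It is also nonincreasing in $a$. Indeed, the derivative in $a$ of the expression in (4) is:

$$-2\pi_0\pi_1\theta+2\pi_-\big[\psi(\theta(\pi_++\pi_-r))-\psi(\theta\pi_-r)\big]\le0,$$

because $\psi'\le1$.

**Lower bound.** First let $\hat p$ have finite range, and let $Z$ be the isotonic regression of $Y$ on $\hat p$. We use its classical properties (Ayer et al., 1955; Robertson et al., 1988, Chapter 1): $Z$ is a nondecreasing function of $\hat p$, it satisfies $\Pr(Y=1\mid Z)=Z$, and it minimizes log loss among nondecreasing functions of $\hat p$. Hence $\mathcal E(\hat p)\ge I_\pi(Y;X\mid Z)$ and $\mathrm{AUROC}(Z)=A^\star(Z)=a$.

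Let $s'$ rank first by $Z$ and then by $-\hat p$. On every pair of episodes, the credits of $\hat p$ and $s'$ sum to twice the credit of $Z$. So $2a=c+\mathrm{AUROC}(s')\le c+b$, and:

$$\mathcal E(\hat p)\ge J_\pi(a,b)\ge J_\pi\big((b+c)/2,\,b\big).$$

For a general forecast with finite loss, round it toward $\frac12$ to a multiple of $2^{-n}$. The rounded loss is at most the larger of the original loss and $\ln2$, so its expectation converges. Rounding preserves ties and eventually preserves each strict comparison, so the AUROC converges too. Lower semicontinuity finishes the bound.

**Sharpness.** Put $a=(b+c)/2$. If $a=1$, take $\hat p=X=Y$. Otherwise take the attaining pair from Appendix B.3. Set $\hat p=1$ on stopped episodes and $\hat p=(v/m)(1-\epsilon\eta)$ on the rest, with $0<\epsilon<1$. This reverses the optimal order inside the mixed state, so its AUROC is $a-(b-a)=c$. As $\epsilon\downarrow0$, its excess loss tends to $I=J_\pi(a,b)$. ∎

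### C.3 Proof of Corollary 6

The first step is the orientation argument of Anonymous (2026), applied at a general prior. On a two-point orbit, let class $y$ choose the orientations with probabilities $(1\pm t)/2$. Per unit of $P_y$-mass, the orbit contributes $2t\operatorname{artanh}t$ to $\Sigma_y$. The divergence of the orientation from a fair bit is:

$$\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}\le\tfrac12\,t\operatorname{artanh}t.$$

Mutual information is at most the average divergence from any fixed reference law, and fixed points contribute nothing. Summing over orbits gives $I_\pi(Y;X\mid U)\le(\pi_1\Sigma_1+\pi_0\Sigma_0)/4$. Theorem 2 and (8) now give both inequalities.

For sharpness, take the states $\perp$ and $s_i=(2i-1-n)/n$ for $1\le i\le n$, with $n\ge2$. Let $\mathsf R$ fix $\perp$ and send $s$ to $-s$. For small $\epsilon>0$, put:

$$P_1(\perp)=1-r,\qquad P_1(s_i)=\frac{r(1+\epsilon s_i)}n,\qquad P_0(s_i)=\frac{1-r\epsilon s_i}n.$$

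Every orbit other than $\{\perp\}$ has likelihood ratio $r$, so $A^\star(U)=1-r/2=a$. Let $\sigma_n^2=\frac1n\sum_is_i^2$. Since $\frac1n\sum_k\operatorname{sgn}(s_i-s_k)=s_i$, we obtain:

$$b-a=\tfrac12r(1+r)\epsilon\sigma_n^2,\qquad\Sigma_1+\Sigma_0=2r(1+r)\epsilon^2\sigma_n^2+O(\epsilon^4).$$

Let $\epsilon\to0$ and then $n\to\infty$, so that $\sigma_n^2\to\frac13$. The ratio $(b-a)^2/(\Sigma_1+\Sigma_0)$ tends to $r(1+r)/24=(1-a)(3-2a)/12$. ∎

## Appendix D: Other divergences

### D.1 Proof of Theorem 7

**Monotonicity.** Put $N(x,y;E):=D_{f_{x,y}}(E)/(xy)$ for $x,y>0$. With $z=ty/x$:

$$\frac{f_{x,y}''(t)}{xy}=\frac{zf''(z)}{tx}=\frac{z^2f''(z)}{t^2y}.$$

The middle expression is nonincreasing in $y$, and the last is nonincreasing in $x$. Divergences are monotone in the second derivative of their generator, so $N$ is nonincreasing in each of $x$ and $y$. Also $N(kx,ky;E)=N(x,y;E)/k$. These two facts imply that $N(\cdot,\cdot;E)$ is finite and continuous everywhere if it is finite at one point.

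**Upper bound in (i).** Define:

$$W(x,y):=\sup_E\{\lambda g(E)/2-N(x,y;E)\}\ge0,$$

and let $W^\star(r)$ be its supremum over $x,y\le1$ with $xy=r$. The right side of (11) is $rW^\star(r)$. The function $W$ is nondecreasing in each argument. So for a binning, (14) gives:

$$\lambda\Delta-\delta_f\le\sum_jx_jy_jW(x_j,y_j)\le rW^\star(r).$$

Proposition 4 extends this to $Z$ with finite range.

Only experiments with $N\le\lambda/2$ matter in $W$. Scaling $(x,y)$ therefore gives $W^\star(r')\le W^\star(r)+\frac\lambda2(\sqrt{r'/r}-1)$ for $r\le r'\le1$. With (15), the bound extends to every $Z$.

**Lower bound in (i).** Fix $(x,y)$ with $xy=r$, and an experiment $E$ with $N(x,y;E)<\infty$. If $r=1$, let $Z$ be constant and let $X$ be a draw from $E$.

Otherwise take $k\in(0,1)$ and a three-state $Z$ with class probabilities $(0,1-ky)$, $(kx,ky)$ and $(1-kx,0)$. To make its divergence finite, replace each class law $Q_i$ by $(1-\epsilon)Q_i+\epsilon Q_{1-i}$. This multiplies $A^\star(Z)-\frac12$ by $1-2\epsilon$. Choose $\epsilon>0$ with $(1-2\epsilon)(1-k^2r)=1-r$, so that the ceiling is exactly $a$.

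Let $X$ consist of $Z$ and, in the middle state, a draw from $E$. As $k\uparrow1$, we have $\epsilon\to0$. Continuity of $N$, and of $A^\star$ in total variation, gives:

$$\delta_f\to D_{f_{x,y}}(E),\qquad\Delta\to r\,g(E)/2.\tag{20}$$

This proves (11).

**Part (ii).** Here $N(x,y;E)=x^{-\gamma}y^{\gamma-1}D_f(E)$. Put $\rho=\max(\gamma,1-\gamma)$. For $x,y\le1$ with $xy\le r$, we have $x^{-\gamma}y^{\gamma-1}\ge r^{\rho-1}$, with equality at $(1,r)$ or at $(r,1)$.

The function $C_\gamma$ is nondecreasing, vanishes at $0$, and is finite on $[0,1)$. It is also convex. To see this, choose one of several experiments at random and reveal the choice. The divergence is the average of the divergences. The index $g$ is at least the average of the indices, because using the best test of a given level in each component achieves the average power.

For a binning, apply Jensen's inequality with weights $x_jy_j/r$, placing any remaining weight at $0$. By (14):

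$$\delta_f\ge r^\rho\sum_j\frac{x_jy_j}r\,C_\gamma(g_j)\ge r^\rho\,C_\gamma\Big(\frac{b-a}{1-a}\Big).$$

The right side is nonincreasing in $a$, so Proposition 4 and (15) extend the bound to every $Z$.

Conversely, $C_\gamma$ is right-continuous on $[0,1)$. Choose $E$ with $g(E)>(b-a)/(1-a)$ and with $D_f(E)$ arbitrarily close to $C_\gamma((b-a)/(1-a))$. Apply the construction behind (20) at the optimal $(x,y)$. For $k$ near $1$ the ceiling of $X$ exceeds $b$. Erasing the draw from $E$ with a suitable probability lowers it to exactly $b$ and does not increase $\delta_f$. ∎

### D.2 Verification of Example 2

Here $\delta_f=\mathbb E(\eta-\eta_Z)^2$. A single mixed state has $xy=r$, so its mass is $m=(x+y)/2\le(1+r)/2$. By (14) and (17), $\Delta=4\int s\,(q(s)-v/m)\,ds$. The Cauchy–Schwarz inequality gives:

$$\Delta^2\le\tfrac43m^3\delta_f\le(1+r)^3\delta_f/6.$$

The right side of (11) is therefore at most $\lambda^2(1+r)^3/24$.

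Now let $Z$ have two states of mass $\frac12$, with posteriors $r/2$ and $1-r/2$. Its ceiling is $a$. Let $X$ add $2\lambda s$ to the posterior in each state, where $s$ is uniform on $[-\frac14,\frac14]$. For small $\lambda$, the two ranges of posteriors are disjoint and lie in $[0,1]$. Then $\Delta=\lambda/6$ and $\delta_f=\lambda^2/12$, so $\lambda\Delta-\delta_f=\lambda^2/12$. This exceeds the one-state bound when $(1+r)^3<2$. ∎
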